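# Linear-Size Groundings of Connected Unary Datalog Queries on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Datalog program over a semiring can be evaluated by grounding it into a system of polynomial equations and solving that system. Zhao, Deep, Koutris, Roy and Tannen showed that monadic rulewise-acyclic programs have groundings of size $O(m)$, where $m$ is the input size. We ask whether any other query does. We consider connected programs with a unary target and input relations of arity at most two, over the tropical semiring or any absorptive semiring of finite rank, including the Boolean semiring. We prove that such a program has linear-size groundings if and only if it is equivalent to a monadic rulewise-acyclic program. The result is unconditional, and the groundings may be recursive and chosen separately for each input. For single-source chain programs over a dioid we also prove a gap. Size $O(m)$ suffices if the language is regular, and otherwise size $\Omega(m\log m)$ is needed on infinitely many inputs. Over the Boolean semiring, some non-regular language attains $O(m\log m)$.

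## 1 Introduction

Datalog expresses recursive computations such as reachability, shortest paths and program analyses. When the input facts are annotated with elements of a semiring [13], the same rules compute truth values, costs or provenance.

Zhao et al. [23] proposed to evaluate such programs in two phases. The program and its input are first turned into a system $G$ of polynomial equations, called a *grounding*, whose least fixpoint is then computed. They showed that the second phase takes $O(r|G|)$ operations over a semiring of rank $r$, and $O(|G|\log|G|)$ operations over a totally ordered absorptive semiring. Over these semirings, the cost is therefore governed by the grounding.

Their construction has size $O(m)$ for *monadic rulewise-acyclic* programs, in which every derived relation is unary and every rule body is acyclic. A typical example is the program for single-source shortest paths:

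$$T(x)\leftarrow U(x)\oplus\bigoplus_y T(y)\otimes R(y,x).$$

It is not clear that these should be the only queries with linear-size groundings. An equivalent system of equations need not instantiate the rules of the program. It can share work between unrelated tuples, use recursion of its own, and be redesigned for every input.

This freedom is useful. Consider the query that selects the nodes reachable from a source by a walk with different numbers of $a$-edges and $b$-edges. Its natural program derives facts about all pairs of nodes. Yet it has Boolean groundings of size $O(m\log m)$, which keep a binary counter at each node (Section 5.2).

Known lower bounds do not say how far such constructions can go. The grounding lower bound of [23] concerns one family of non-recursive programs over the tropical semiring, and passes through acyclic circuits. The bounds for recursive programs in [6, 18] concern circuit depth and formula size, or are conditional bounds on running time.

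**Our Contribution.** We ask *which Datalog programs have groundings of linear size*. We answer this for connected programs that select nodes in a labeled graph, over the tropical semiring and over absorptive semirings of finite rank. Up to equivalence, they are exactly the monadic rulewise-acyclic programs. The proof extracts one finite program from an arbitrary sequence of small groundings.

For single-source chain programs we make the lower bound quantitative. Every non-regular language forces size $\Omega(m\log m)$ on infinitely many inputs, and the example above shows that this cannot be improved over the Boolean semiring.

## 2 Preliminaries

### 2.1 Semirings

As in [23], semirings are commutative, naturally ordered by $\sqsubseteq$, $\omega$-complete and $\omega$-continuous. We assume $\mathbf 0\ne\mathbf 1$.

A *dioid* satisfies $a\oplus a=a$. A semiring is *absorptive* if $\mathbf 1\oplus a=\mathbf 1$ for all $a$. It is then a dioid with greatest element $\mathbf 1$, and $a\otimes b\sqsubseteq a$. Examples are the Boolean semiring $\mathbb B$ and the tropical semiring $\mathsf{Trop}^+=(\mathbb R_+\cup\{\infty\},\min,+,\infty,0)$.

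A semiring has *rank* $r$ if every strictly increasing chain has at most $r$ steps. In an absorptive semiring of rank $r$, the powers of any element $a$ decrease, so $a^j=a^r$ for all $j\ge r$.

### 2.2 Datalog over Graphs

***Programs and Instances.*** Input predicates (EDBs) are unary or binary. Derived predicates (IDBs) may have any arity, but the target $T$ is unary. Rules contain no constants and are *safe*: every head variable occurs in the body. We treat the summands of a rule as separate rules.

An *instance* $I$ is a set of $m$ EDB facts over an active domain of size $n$. Its *graph* joins two distinct elements if they occur in a common fact. An *annotation* $w$ assigns a semiring element, possibly $\mathbf 0$, to each fact. We write $P(I,w)(v)$ for the value of $T(v)$ in the least fixpoint of $P$. Two programs are *equivalent* if these values always agree. The *complete instance* $K_n$ consists of all facts over $[n]$.

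***Expansions.*** Start from $T(x_0)$ and repeatedly unfold an IDB atom by a rule, using fresh non-head variables, until only EDB atoms remain. The rule applications form an *unfolding tree*. The resulting multiset $E$ of atoms is an *expansion* with root $x_0$, and we also regard it as an instance. For a multiset of facts, $w(\cdot)$ denotes the product of their annotations, with multiplicity. Over a dioid,

$$P(I,w)(v)=\bigoplus_E\ \bigoplus_h\ w(h(E)),\tag{1}$$

where $h$ ranges over the homomorphisms $E\to I$ with $h(x_0)=v$.

A program is *connected* if all its expansions have connected graphs. This holds in particular if all its rule bodies are connected. By (1), connected programs over a dioid have two properties.

- **(L)** The value $P(I,w)(v)$ does not change when we delete facts annotated $\mathbf 0$, or facts outside the component of $v$. It is $\mathbf 0$ if no fact containing $v$ remains.
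- **(H)** If $h:J\to I$ is a homomorphism, then $P(J,w\circ h)(u)\sqsubseteq P(I,w)(h(u))$.

***Monadic, Tree and Chain Programs.*** A program is *monadic* if all IDBs are unary, and *rulewise-acyclic* if every body has a join tree. A *tree program* is a monadic program in which each body either uses only the head variable $x$, or uses one more variable $y$ and has an EDB atom containing both. Tree programs are connected and rulewise-acyclic, and the graphs of their expansions are trees.

A context-free grammar for $L\subseteq\Sigma^+$, without empty productions, gives a *chain program*. Its EDBs are the letters, and its start symbol $Q(x,y)$ sums over the walks from $x$ to $y$ that spell a word of $L$. The *single-source chain program* $P_L$ adds the rule $T(y)\leftarrow\bigoplus_x \mathit{Src}(x)\otimes Q(x,y)$.

### 2.3 Groundings

A *grounding* of $P$ on $I$ is a system $G$ with one equation per variable. Each right-hand side is a sum of products of variables and facts of $I$, where empty sums and products are allowed. For each element $v$ there is an output variable $o_v$. Its value in the least fixpoint must equal $P(I,w)(v)$ for *every* annotation $w$. The size $|G|$ counts occurrences of variables and facts.

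The constructions of [23] give groundings in this sense. We place no restriction on how $G$ is obtained.

***Derivations.*** A *gate* is a variable or a fact. A *wire* is a pair $(g,g')$ such that $g'$ occurs on the right-hand side for $g$, so there are at most $|G|$ wires.

A *derivation* of a fact is a single leaf. A derivation of a variable chooses one product in its equation and has derivations of the factors as subtrees. The value of a gate is the sum, over its derivations $\tau$, of the product $w(\tau)$ of the facts at the leaves [13]. In particular, if the facts in $J\subseteq I$ are annotated $\mathbf 1$ and the rest $\mathbf 0$, then a gate is nonzero exactly when it has a derivation from $J$.

## 3 Main Results

### 3.1 The Characterization

**Theorem 3.1.** *Let $\sigma$ be $\mathsf{Trop}^+$ or an absorptive semiring of finite rank. Let $P$ be a connected program with a unary target and EDBs of arity at most two. The following are equivalent over $\sigma$.*

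1. *$P$ has groundings of size $O(m)$ on all instances.*
2. *For some constant $C$ and infinitely many $n$, $P$ has a grounding of size at most $Cn^2$ on $K_n$.*
3. *$P$ is equivalent to a tree program.*
4. *$P$ is equivalent to a monadic rulewise-acyclic program.*

The implications (1)⇒(2) and (3)⇒(4) are immediate, and (4)⇒(1) is the upper bound of [23]. We prove (2)⇒(3) in Section 6. Thus a program in this class that has no monadic rulewise-acyclic equivalent needs groundings of size $\omega(n^2)$ on $K_n$.

### 3.2 Chain Programs

Theorem 3.1 gives no rate of growth. For chain programs we obtain one.

**Theorem 3.2.** *Let $L\subseteq\Sigma^+$ be context-free. If $L$ is regular, then $P_L$ has groundings of size $O(m)$ over every dioid. Otherwise there is an infinite family of instances on which every grounding of $P_L$, over any semiring, has size $\Omega(m\log m)$.*

**Proposition 3.3.** *Let $L_{\ne}$ be the non-regular context-free language of words over $\{a,b\}$ with different numbers of $a$'s and $b$'s. Then $P_{L_\ne}$ has groundings of size $O(m\log m)$ over $\mathbb B$.*

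### 3.3 Applications

***Small Groundings Can Be Found.*** In the setting of Theorem 3.1, the mere existence of $O(n^2)$-size groundings implies that $O(m)$-size groundings can be built in time $O(m)$: one grounds the equivalent tree program. By [23], $P$ can then be evaluated with $O(m)$ semiring operations in the finite-rank case, and with $O(m\log m)$ over $\mathsf{Trop}^+$.

***Undecidability.*** Regularity of a context-free language is undecidable [2]. By Theorem 3.2, over any fixed dioid it is undecidable whether a given single-source chain program has linear-size groundings.

***The Role of the Semiring.*** Equivalence in Theorem 3.1 is equivalence over $\sigma$, and the choice of $\sigma$ matters.

**Example 3.4.** Consider

$$T(x)\leftarrow A(x)\otimes A(x)\ \oplus\ \bigoplus_{y,z}A(x)\otimes R(x,y)\otimes R(y,z)\otimes R(z,x).$$

Over $\mathbb B$ this is equivalent to $T(x)\leftarrow A(x)$. Over $\mathsf{Trop}^+$, take a directed triangle with edges of weight $0$ and one fact $A(v)$ of weight $1$. The value at $v$ is $1$.

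An equivalent tree program would have an expansion $E$ that maps to this instance with total weight $1$. On $E$ itself, with the inherited weights, its value would be at most $1$. But $E$ has no closed walk of length three, so the correct value is at least $2$. Hence the program has no linear-size tropical groundings.

Without absorption, the characterization can fail. The following is proved in Appendix A.

**Proposition 3.5.** *Over some non-absorptive dioid, there is a connected program with a unary target and EDBs of arity at most two that has groundings of size $O(m)$ but is equivalent to no monadic program.*

## 4 Localizing a Grounding

Both lower bounds start by switching on every fact in a random part of the input. This does not affect the outputs in other components, but it makes the widely shared gates derivable. Each remaining gate can then be attributed to a few elements.

***Sites.*** Suppose each fact is assigned a nonempty set of *positions* in $[N]$. A derivation is *in* $X\subseteq[N]$ if all its facts have all their positions in $X$. A *background* is a chain

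$$[N]\supseteq B=B_0\supseteq B_1\supseteq\dots\supseteq B_N=\emptyset .$$

A set $Y\subseteq[N]$ *supports* a gate if the gate is derivable in $Y\cup B_{|Y|}$. A *site* of the gate is an inclusion-minimal set that supports it. If a gate is derivable in $S$, then $S$ supports it and so contains one of its sites.

A *contact* is a tuple $(g,g',Y,Y')$, where $(g,g')$ is a wire and $Y,Y'$ are nonempty sites of $g,g'$ respectively. Its *span* is $Y\cup Y'$.

**Lemma 4.1.** *There are absolute constants $c_2,c_3,\dots$ with the following property. For every $G$ and every $k\ge2$, some background has $|B|\le N/2$, at most $c_2|G|$ contacts with a span of size at most $2$, and at most $c_k|G|$ contacts with a span of size at most $k$.*

*Proof.* Let $\varepsilon_j=2^{-j-4}$. For $1\le j\le N$, choose sets $Z_j,Z'_j\subseteq[N]$ that include each position with probability $\varepsilon_j$, all choices being independent. Put $B_j=\bigcup_{i>j}(Z_i\cup Z'_i)$. Then $\mathbb E|B|\le N/8$.

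Let $s_j(g)$ be the number of sites of $g$ of size $j\ge1$. We claim that

$$\mathbb E\big[s_j(g)^2\big]\le\varepsilon_j^{-2j}.\tag{2}$$

Condition on $B_j$. This fixes the family $\mathcal F$ of $j$-sets that support $g$. For $Z\subseteq[N]$, let $\mathcal U(Z)$ consist of those $Y\in\mathcal F$ that are the only member of $\mathcal F$ contained in $Z\cup Y$.

Every site $Y$ of size $j$ lies in $\mathcal U(Z_j)$. Indeed, suppose that $Y'\ne Y$ belongs to $\mathcal F$ and $Y'\subseteq Z_j\cup Y$. Put $Y''=Y\cap Y'$. Since $|Y''|<j$, we have $Y'\cup B_j\subseteq Y''\cup B_{|Y''|}$. So $Y''$ supports $g$, contradicting the minimality of $Y$. The same argument applies to $Z'_j$, and therefore

$$s_j(g)^2\le|\mathcal U(Z_j)|\cdot|\mathcal U(Z'_j)|.$$

For $Y\in\mathcal F$, the event $Y\in\mathcal U(Z_j)$ depends only on $Z_j\setminus Y$. Hence

$$\varepsilon_j^{\,j}\Pr[Y\in\mathcal U(Z_j)]=\Pr[Y\text{ is the only member of }\mathcal F\text{ contained in }Z_j].$$

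The events on the right are disjoint, so $\mathbb E|\mathcal U(Z_j)|\le\varepsilon_j^{-j}$. Independence of $Z_j$ and $Z'_j$ now gives (2).

By (2) and Cauchy–Schwarz, $\mathbb E[s_i(g)s_j(g')]\le\varepsilon_i^{-i}\varepsilon_j^{-j}$. Set $c_k=4\big(\sum_{j=1}^k\varepsilon_j^{-j}\big)^2$. Summing over wires, the expected number of contacts with a span of size at most $k$ is at most $c_k|G|/4$. By Markov's inequality, each of the three requirements fails with probability at most $1/4$. ∎

***Pieces.*** A set $S\subseteq[N]\setminus B$ is *clean* if it contains no span of size three or more. Given $S$, a gate is *at* $x$ if it has a site $Y$ with $x\in Y\subseteq S$.

For $x\ne y$, let $\Gamma(x,y)$ be the set of gates $g'$ that occur in a contact $(g,g',Y,\{y\})$ with span $\{x,y\}$. This set does not depend on $S$. Its gates act as messages from $y$ to $x$.

**Lemma 4.2.** *Let $S$ be clean, let $x\in S$, and let $\tau$ be a derivation in $S$ of a gate $g$.*

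*(a) If $g$ is not derivable in $[N]\setminus\{x\}$, then $g$ is at $x$.*

*(b) Suppose $g$ is at $x$. Follow $\tau$ down from the root, stopping at facts and at gates that are not at $x$. Call the resulting tree the piece of $\tau$ at $x$. Each leaf of the piece is*

- *(i) a fact that has $x$ among its positions, or*
- *(ii) a gate derivable in $B$, or*
- *(iii) a gate of $\Gamma(x,y)$, for some $y\in S\setminus\{x\}$.*

*A gate of kind (iii) is at $y$ and is derivable in $B\cup\{y\}$, and each of its derivations contains a fact.*

*Proof.* (a) The gate has a site $Y\subseteq S$, so it is derivable in $Y\cup B$. As $x\notin B$, we get $x\in Y$.

(b) Since $S\cap B=\emptyset$, the only site of a fact of $\tau$ is its set of positions. So a leaf that is at $x$ has kind (i).

Any other leaf has a site $Y'\subseteq S$ with $x\notin Y'$, and its parent has a site $Y$ with $x\in Y\subseteq S$. If $Y'$ is empty, the leaf has kind (ii). Otherwise $Y\cup Y'$ is a span inside $S$ and has at most two elements. Thus $Y'=\{y\}$ and the span is $\{x,y\}$, which gives kind (iii).

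The last statement holds because $\{y\}$ supports such a gate while $\emptyset$ does not. ∎

## 5 Groundings of Chain Programs

### 5.1 Proof of Theorem 3.2

Over a dioid, the value of $P_L$ depends only on the language $L$. If $L$ is regular, $P_L$ is equivalent to the tree program with one IDB for each state of an automaton for $L$. This gives the upper bound.

For the lower bound we use Karp's theorem [17], in the form given by Kaneps and Freivalds [16]: *if $L$ is not regular, then for infinitely many $t$ there are at least $t/2$ words of length at most $t$, any two of which are separated by a suffix of length at most $t$.* Here $z$ separates $u$ and $u'$ if exactly one of $uz,u'z$ lies in $L$.

For such a $t$, keep $K=\lceil t/4\rceil$ of these words, $u_1,\dots,u_K$, that are all in $L$ or all outside $L$. Choose a set $W$ of at most $K^2$ suffixes, each of length at most $t$, such that every pair is separated by one of them. We may take all of them to be nonempty.

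***The Instance.*** A *block* has a node $\mathit{out}$, a node $\mathit{in}_a$ for each letter $a$, and the following directed paths, which are otherwise disjoint:

- for each $i$, a path that spells $u_i$, starts at a node with a $\mathit{Src}$ fact, and ends at $\mathit{out}$;
- for each $z=az'\in W$, a path that spells $z'$ from $\mathit{in}_a$ to a node $\mathit{end}_z$.

A path that spells the empty word is a single node. A block has $O(t^3)$ facts.

Take $N=t^3$ blocks. For all blocks $x\ne y$ and all letters $a$, add the edge $a(\mathit{out}^x,\mathit{in}^y_a)$. Then $m=\Theta(N^2)$. Facts of block $x$ have the position $x$, and edges from block $x$ to block $y$ have the positions $x,y$.

***The Bound.*** Let $G$ be a grounding on this instance, and apply Lemma 4.1 with $k=2$. By averaging, some pair $S=\{x,y\}$ outside $B$ is the span of $O(|G|/N^2)$ contacts. This pair is clean, and $|\Gamma(y,x)|=O(|G|/N^2)$.

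Let $J_i$ consist of block $y$, the edges from block $x$ to block $y$, and the path for $u_i$ in block $x$ with its source fact. In $J_i$, the only walk from a source to $\mathit{end}^y_z$ spells $u_iz$. This remains true after adding all facts whose positions lie in $B$.

Let $\Lambda_i$ be the set of gates in $\Gamma(y,x)$ that have a derivation from $J_i$. We claim that these sets are distinct. Suppose $\Lambda_i=\Lambda_j$ with $i\neq j$. By symmetry, assume that $u_iz\in L$ and $u_jz\notin L$ for some $z\in W$.

The output gate of $\mathit{end}^y_z$ has a derivation from $J_i$. It is not derivable in $[N]\setminus\{y\}$, so it is at $y$. Consider the leaves of its piece at $y$. Those of kind (i) belong to $J_j$. Those of kind (ii) are derivable in $B$. Those of kind (iii) lie in $\Lambda_i=\Lambda_j$.

The output gate is therefore derivable from $J_j$ together with the facts whose positions lie in $B$. This contradicts $u_jz\notin L$.

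Consequently $|\Gamma(y,x)|\ge\log_2K$, and $|G|=\Omega(N^2\log t)=\Omega(m\log m)$. ∎

### 5.2 Proof of Proposition 3.3

The *balance* of a walk is its number of $a$-edges minus its number of $b$-edges. Suppose a walk has balance $d\ne0$ and length at least $2n$. It contains two non-overlapping closed subwalks, with balances $d_1$ and $d_2$. Deleting one or both of them gives the balances $d-d_1$, $d-d_2$ and $d-d_1-d_2$, which cannot all vanish. So a shortest walk of nonzero balance between two given nodes has length less than $2n$.

Let $h=\lceil\log_2 2n\rceil$. Let $D_v$ be the set of balances, modulo $2^h$, of the walks from a source to $v$. Then $T(v)$ holds exactly when $D_v\not\subseteq\{0\}$. The sets $D_v$ form the least solution of

$$D_v=\{0:\mathit{Src}(v)\}\ \cup\bigcup_{a(u,v)}(D_u+1)\ \cup\bigcup_{b(u,v)}(D_u-1).\tag{3}$$

Encode a set by $2h$ bits. The empty set is all zeros, a singleton $\{d\}$ is the bits of $d$ followed by their complements, and any larger set is all ones. The operations in (3) act on codes through monotone circuits with $O(h)$ gates per operand:

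- For a union, take the bitwise disjunction. If some bit and its complement are both on, switch every bit on.
- For adding or subtracting $1$, use a ripple-carry circuit that computes every bit together with its complement. It needs only $\wedge$ and $\vee$, and no constants, so it fixes the all-zero and all-one codes.
- To make a term depend on the presence of a fact, conjoin each bit with that fact.

This gives a Boolean system of size $O((m+n)h)=O(m\log m)$. Its auxiliary gates are acyclic. After substituting them away, its iterates are the codes of the iterates of (3), so its least fixpoint encodes the sets $D_v$. The output $o_v$ is the disjunction of the first $h$ bits. ∎

## 6 Groundings of General Programs

We now prove (2)⇒(3) of Theorem 3.1. Assume (2) throughout this section. We write $P'\sqsubseteq P$ if this inequality holds between their values for every instance, annotation and element.

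**Proposition 6.1.** *For every $\ell\ge2$ there is a tree program $P_\ell\sqsubseteq P$ that agrees with $P$ on every instance whose graph is $\ell$-colorable.*

*Proof of Theorem 3.1 from Proposition 6.1.* We show that $P\sqsubseteq P_2$. Given $I$, choose $\ell\ge2$ such that its graph is $\ell$-colorable. By (1), $P(I,w)(v)$ is a sum of terms $w(h(E))$, where $E$ is an expansion of $P_\ell$. The graph of $E$ is a tree and hence is 2-colorable. With $w'=w\circ h$, we get

$$w(h(E))\sqsubseteq P_\ell(E,w')(x_0)\sqsubseteq P(E,w')(x_0)=P_2(E,w')(x_0)\sqsubseteq P_2(I,w)(v),$$

where the last step is (H). Summing over all terms gives the claim. ∎

To prove the proposition, fix $\ell$. We find large sets of elements on which the groundings behave uniformly, read off an infinite program from this behavior, and then make that program finite and monadic.

### 6.1 Frames

On $K_n$ we take $N=n$, and the positions of a fact are its arguments. Put $c=\lceil8c_2C\ell^2\rceil$. A *frame of width* $s$ consists of a grounding on some $K_n$, a background, and disjoint $s$-element sets $X_1,\dots,X_\ell\subseteq[n]\setminus B$ such that

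- $X_1\cup\dots\cup X_\ell$ is clean, and
- $|\Gamma(x,y)|\le c$ whenever $x$ and $y$ lie in different parts.

Note that $c$ does not depend on $s$.

**Lemma 6.2.** *There are frames of every width.*

*Proof.* Take a large $n$ as in (2), and apply Lemma 4.1 with $k=\ell s$. Call a pair *heavy* if it is the span of more than $c$ contacts. There are at most $c_2Cn^2/c$ heavy pairs.

For each color in $[\ell]$, draw one element uniformly and independently from $[n]\setminus B$. Two given samples form a heavy pair with probability at most $8c_2C/c$. So with probability at least $1/2$, no two samples of different colors form a heavy pair.

Now replace the sample of one color by $s$ independent samples. Let $q$ be the old probability of success conditioned on the other colors. The probability of success changes from $\mathbb E[q]$ to $\mathbb E[q^s]\ge\mathbb E[q]^s$. After doing this for each color, it is at least $2^{-s^\ell}$.

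The $k$ samples contain a span of size at least three with probability at most $c_kCn^2(2k/n)^3$. Two of them coincide with probability at most $k^2/n$. Both bounds tend to $0$, so some outcome is a frame. ∎

In each frame, for $x,y$ in different parts, list $\Gamma(x,y)$ as $\gamma_1(x,y),\dots,\gamma_c(x,y)$. Pad the list with arbitrary gates if necessary.

### 6.2 The Limit Program

***Star Rules.*** We use variables colored by $[\ell]$. The IDBs are $T_i(x)$, where $x$ has color $i$, and $M^{ij}_\lambda(x,y)$, where $x,y$ have colors $i\ne j$ and $\lambda\in[c]$. There are finitely many of these predicates. We omit their superscripts, which are determined by the arguments.

A *star rule* has a center variable $x$. Its head is $T_i(x)$ or some $M_\lambda(y,x)$. Its body is a finite multiset of EDB atoms containing $x$ and atoms of the form $M_\lambda(x,y')$. Star rules need not be safe.

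***Patterns.*** A *pattern* consists of a star rule, finitely many colored *spare* variables that do not occur in the rule, and a linear order on the variables of each color. Up to renaming, there are countably many patterns.

A *placement* $\varphi$ of a pattern in a frame maps the variables of color $i$ to $X_i$ in strictly increasing order. It sends EDB atoms to facts, $T_i(x)$ to $o_{\varphi(x)}$, and $M_\lambda(x,y)$ to $\gamma_\lambda(\varphi(x),\varphi(y))$. The placement is *valid* if the values in the least fixpoint satisfy

$$\varphi(\text{head})\ \sqsupseteq\bigotimes_{\alpha\in\text{body}}\varphi(\alpha)\tag{4}$$

under every annotation that gives $\mathbf 1$ to all facts over $B\cup\varphi(\text{spare variables})$.

**Lemma 6.3.** *There are a set $\Pi$ of patterns and frames $F_1,F_2,\dots$, with widths tending to infinity, such that the following holds for every pattern $\pi$ and all sufficiently large $k$. If $\pi\in\Pi$, then all placements of $\pi$ in $F_k$ are valid. Otherwise none is.*

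*Proof.* We use the product Ramsey theorem [12]. For all $t_1,\dots,t_\ell$ and $k$ there is an $s$ with the following property. If $|X_i|=s$ and the tuples in $\prod_i\binom{X_i}{t_i}$ are split into two classes, then there are $k$-element sets $X'_i\subseteq X_i$ such that $\prod_i\binom{X'_i}{t_i}$ lies in one class.

The placements of a pattern correspond to such tuples. Shrinking the parts of a frame leaves a frame and does not affect validity. Enumerate the patterns. By Lemma 6.2 and $k$ applications of the theorem, there is a frame of width $k$ in which each of the first $k$ patterns is valid either everywhere or nowhere. A diagonal argument gives a subsequence along which the alternative for each pattern is eventually constant. ∎

Let $P^\infty$ consist of the rules of the patterns in $\Pi$, together with the rules $T(x)\leftarrow T_i(x)$. Its value is defined by (1), in which colors play no role.

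### 6.3 Soundness and Completeness

For an expansion $E$, let $E^\circ$ be the multiset of atoms in the component of its root.

**Lemma 6.4.** *Let $E$ be an expansion of $P^\infty$. Then $E^\circ$ is nonempty, and $w(h(E^\circ))\sqsubseteq P(I,w)(h(x_0))$ for every homomorphism $h:E^\circ\to I$ and every annotation $w$.*

*Proof.* Attach a pattern from $\Pi$, with fresh spare variables, to each star rule in the unfolding tree of $E$. Process the tree from the top down. Each pattern shares only its head variables with the earlier ones, and a head has at most one variable of each color. So all variables of each color can be ordered consistently with all the patterns.

For large $k$, there is therefore an injective map $\varphi$ from all the variables into $F_k$ that restricts to a valid placement of every pattern used. Annotate the complete instance of $F_k$ as follows:

- the facts of $\varphi(E^\circ)$ receive the values given by $w\circ h$;
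- the other facts of $\varphi(E)$ receive $\mathbf 1$;
- the facts over $B\cup\varphi(\text{all spare variables})$ receive $\mathbf 1$;
- all remaining facts receive $\mathbf 0$.

The first three groups use disjoint sets of elements. Chaining (4) along the unfolding tree gives $o_{\varphi(x_0)}\sqsupseteq w(h(E^\circ))$.

If $E^\circ$ were empty, this lower bound would be $\mathbf 1$, whereas (L) makes the output $\mathbf 0$. So $E^\circ$ is nonempty. By (L), the output equals $P(E^\circ,w\circ h)(x_0)$, and (H) finishes the proof. ∎

**Lemma 6.5.** *If the graph of $I$ is $\ell$-colorable, then $P(I,w)(v)\sqsubseteq P^\infty(I,w)(v)$ for all $w$ and $v$.*

*Proof.* Fix a proper coloring. For each large $k$, identify the domain of $I$ with a subset $S$ of the frame $F_k$, putting the elements of color $i$ into $X_i$. Annotate the facts outside $I$ by $\mathbf 0$. By (L),

$$P(I,w)(v)=\bigoplus_\tau w(\tau),\tag{5}$$

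where $\tau$ ranges over the derivations of $o_v$ from $I$.

*(i) Cutting a derivation into patterns.* By (L), $o_v$ is not derivable in $[n]\setminus\{v\}$. So if it has a derivation $\tau$ from $I$, it is at $v$ by Lemma 4.2(a). Take the piece of $\tau$ at $v$.

Suppose that a piece at $x$ has a leaf of kind (iii) whose element $y$ is adjacent to $x$ in $I$. Then $x$ and $y$ have different colors, so the leaf is some $\gamma_\lambda(x,y)$. Call it a *link*, and continue with the piece at $y$ of the subtree below it. This process terminates, since each new piece starts lower in $\tau$.

Each piece at $x$ defines a pattern whose variables are named, colored and ordered as elements of $S$:

- The head is $T_i(v)$ for the top piece, and $M_\lambda(y,x)$ for a piece that starts at the link $\gamma_\lambda(y,x)$.
- The body contains the facts of kind (i), and an atom $M_\lambda(x,y')$ for each link $\gamma_\lambda(x,y')$ among the leaves.
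- The spare variables are the elements of $S\setminus\{x\}$ that are not adjacent to $x$.

The identity placement of this pattern is valid. Indeed, in the fixpoint the root of a piece is at least the product of its leaves. Each leaf omitted from the body is derivable in $B$, or in $B\cup\{y\}$ for a spare $y$. It therefore has value $\mathbf 1$ under the annotations considered in (4).

If all these patterns belong to $\Pi$, they form an unfolding tree of $P^\infty$. Its expansion maps onto a sub-multiset of the facts of $\tau$, so absorption gives

$$w(\tau)\sqsubseteq P^\infty(I,w)(v).\tag{6}$$

It remains to arrange that the patterns come from a finite list independent of $k$. By Lemma 6.3, for large $k$ every pattern on such a list that has a valid placement belongs to $\Pi$. Our patterns have at most $|S|$ variables, so it suffices to bound the size of their bodies.

*(ii) Finite rank.* If $\sigma$ has rank $r$, keep at most $r$ copies of each body atom. The placements stay valid because $a^j=a^r$ for $j\ge r$. Discarding the subtrees below the deleted atoms only removes facts. Thus (6) holds for every $\tau$ once $k$ is large, and (5) proves the lemma.

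*(iii) The tropical semiring.* For $U\subseteq\mathbb N^I$, let $\Delta(U)=\operatorname{conv}(U)+\mathbb R_+^I$. By Dickson's lemma, $U$ has finitely many minimal elements. So $\Delta(U)$ is a polyhedron whose vertices belong to $U$. By convex separation, it is determined by the function $w\mapsto\min_{u\in U}\langle u,w\rangle$ on $\mathbb R_+^I$.

Let $U_k$ be the set of multiplicity vectors of the derivations in (5). By (5), the polyhedron $\Delta=\Delta(U_k)$ does not depend on $k$. Let $D$ bound the coordinate sums of its vertices.

For any annotation $w$, the value of (5) is either $\infty$ or attained at a vertex of $\Delta$. To see this when some weights are infinite, restrict to the face on which those coordinates vanish. So (5) remains true if we keep only the derivations with at most $D$ occurrences of facts.

Every link has a fact below it, by Lemma 4.2. The patterns of these derivations therefore have at most $D$ body atoms. Thus (6) holds for all of them once $k$ is large, and the lemma follows. ∎

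### 6.4 Proof of Proposition 6.1

We simplify $P^\infty$ in three steps. Here "contains" refers to inclusion of multisets, up to renaming the variables other than the root or the head variables.

*(i) Finitely many rules.* The body of a star rule with a given head is described by a vector of multiplicities for the atoms on the head variables, and by one such vector for each other variable. These vectors have bounded dimension, since there are finitely many predicates.

By the lemmas of Dickson and Higman [14], finite sequences over $\mathbb N^d$ are well-quasi-ordered by embedding, and so is their product with $\mathbb N^d$. Hence $P^\infty$ has a finite set of rules such that the body of every rule contains the body of one of them with the same head. Keep only these rules.

Every new expansion is an old expansion. By pruning unfolding trees from the top, every old expansion contains a new one.

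*(ii) Unary IDBs.* In each rule, and for each non-head variable $y$, replace the product $\mu(x,y)$ of the atoms containing $y$ by a new atom $U_\mu(x)$. Add the rule $U_\mu(x)\leftarrow\bigoplus_y\mu(x,y)$. This does not change the expansions, and the rules for binary IDBs now use only their two head variables.

Next, in each rule with a unary head, unfold the binary IDB atoms until none remains, never allowing an atom to occur below itself. There are finitely many ways to do so, since no new variables appear. Use the results as rules and discard the binary IDBs.

An unfolding in which a binary atom repeats in this way can be shortened by replacing the upper subtree with the lower one. So again every new expansion is an old one, and every old expansion contains a new one. The program is now monadic. Each rule has a head variable $x$ and at most one other variable $y$.

*(iii) Connected and safe rules.* Remove the IDBs that have no expansion, together with the rules that mention them. If this removes the target, take $P_\ell$ to be $T(x)\leftarrow T(x)$.

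In every rule where no EDB atom contains both $x$ and $y$, delete the atoms on $y$. The new expansions are exactly the multisets $E^\circ$ for old expansions $E$.

Finally, remove every IDB that now has an empty expansion, deleting its rules and deleting its atoms from all bodies. By Lemma 6.4, the target is not among these IDBs. Once more, every new expansion is an old one and every old expansion contains a new one. No remaining body is empty, since its head would have had an empty expansion. So every body contains $x$, and we have a tree program $P_\ell$.

Every expansion of $P_\ell$ is $E^\circ$ for some expansion $E$ of $P^\infty$, so $P_\ell\sqsubseteq P$ by Lemma 6.4. Every expansion of $P^\infty$ contains one of $P_\ell$, so $P^\infty\sqsubseteq P_\ell$ by absorption. By Lemma 6.5, $P_\ell$ and $P$ agree on all $\ell$-colorable instances. ∎

## 7 Related Work

**Linear-Time Datalog.** Linear-time evaluation of monadic and guarded fragments goes back to Gottlob, Grädel and Veith [10] and to Gottlob and Koch [11]. The closest work to ours is that of Zhao et al. [23], whose linear bound for monadic rulewise-acyclic programs is one direction of Theorem 3.1. For self-join-free Boolean conjunctive queries, acyclicity characterizes linear running time under fine-grained hypotheses [4]. The connection between monadic programs and tree-shaped obstructions is due to Feder and Vardi [8].

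**Chain Programs.** Yannakakis [22] gave the classical upper bounds. Beeri et al. [3] showed that a chain program with a fixed endpoint has a monadic equivalent exactly when its language is regular. Theorem 3.2 replaces monadic programs by arbitrary groundings of size $o(m\log m)$. Koutris and Deep [18] proved conditional time lower bounds for particular grammars. They also found non-regular languages whose single-pair problem takes linear time. Our bounds concern the size of groundings and do not restrict general algorithms.

**Circuits over Semirings.** Boolean groundings are the monotone cycluits of Amarilli et al. [1]. Fan, Koutris and Zhao [7] bound the circuit size of non-recursive sum-product queries. Fan, Koutris and Roy [6] study circuit depth and formula size for Datalog. Frisk et al. [9] prove lower bounds for solving a given system by relaxation algorithms, which concerns the second phase of evaluation.

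**Techniques.** Sites are inspired by Razborov's method of approximations [20], and especially by Rossman's closure under a random background [21]. In our setting the background can have all its facts switched on, because it lies in another component. Lemma 6.2 uses the convexity argument of Erdős [5]. The use of Ramsey's theorem to make behavior depend only on order follows Naor and Stockmeyer [19]. The polyhedral view of tropical computation goes back to Jerrum and Snir [15].

## 8 Conclusion

For connected unary queries on graphs, over the tropical semiring and absorptive semirings of finite rank, linear-size groundings exist exactly when the query has a monadic rulewise-acyclic program. For single-source chain programs, non-regularity costs at least a logarithmic factor on infinitely many inputs.

Our argument needs outputs that ignore the other components of the input. It does not cover nullary targets, disconnected programs or EDBs of higher arity. Whether guarded Datalog captures linear-size groundings in those settings remains open.

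## A Proof of Proposition 3.5

Take the dioid of all sets of monomials in six commuting indeterminates, with union and elementwise product. Consider the program

$$Q(x,y)\leftarrow R(x,y)\ \oplus\ Q(x,y)\otimes U(x)\otimes V(y),\qquad T(x)\leftarrow\bigoplus_yQ(x,y).$$

Only pairs that occur in $R$ need a variable for $Q$, so there are groundings of size $O(m)$.

Take two disjoint copies of the instance $\{R(u,v),U(u),V(v)\}$. Annotate the first copy by the indeterminates $e,a,b$ respectively, and the second by the other three. The value at $u$ is $\{ea^jb^j:j\ge0\}$.

Suppose an equivalent monadic program exists. For each $j$ it has an expansion $E_j$ that yields $ea^jb^j$. This expansion is connected, since otherwise a component without the root could be mapped to the second copy, giving a wrong monomial. It has exactly one binary atom. So it consists of $R(x,y)$, $j$ copies of $U(x)$ and $j$ copies of $V(y)$, where $x$ is the root.

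In the unfolding tree of $E_j$, the variable $y$ is introduced by one rule application. Every $V$-atom lies in the body of that rule or below one of its IDB atoms on $y$. Because the program is monadic, the subtrees below those atoms produce only $V$-atoms.

There are finitely many rules, so two indices $j\ne j'$ use the same rule to introduce $y$. Exchanging these subtrees yields $ea^jb^{j'}$ at $u$, a contradiction. ∎
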